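# Short Proofs of the Minimax Rates for Combining Experimental and Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial estimates a treatment effect without bias but imprecisely, whereas an observational study is precise but may be confounded. Chen, Zhang and Ye (2021) found the minimax rate for combining the two. They also showed that an estimator can nearly attain this rate without knowing the size of the bias, while a confidence interval cannot. We give short, self-contained proofs of these results. For estimation, the adaptive upper bound reduces to checking that two intervals overlap, and the minimax lower bound follows from the Cauchy–Schwarz inequality along one line in the parameter space. For inference, the same inequality along the same line rules out adaptation. The proofs use no hypothesis tests, total variation bounds or Berry–Esseen estimates. They give explicit constants, remove a restriction on the sample sizes, and apply at every confidence level.

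*Keywords:* adaptation; causal inference; change of measure; confidence intervals; data integration; soft-thresholding.

## 1 Introduction

When a randomized controlled trial (RCT) and an observational study address the same intervention, pooling them lowers the variance but imports confounding bias. Chen, Zhang and Ye (2021), henceforth CZY, determined how much can be gained. Their main result has three parts: a minimax lower bound for estimation (their Theorem 3.2), a nearly matching guarantee for the adaptive *anchored thresholding* estimator (Theorem 3.3), and the impossibility of adaptive confidence intervals (Theorem 4.3). They prove the lower bounds by solving five Neyman–Pearson problems and invoking a lemma of Cai and Guo (2017). They prove the upper bound by analyzing an estimate of the bias and applying the Berry–Esseen theorem three times.

General decision theory offers other routes to the lower bounds. Armstrong, Kline and Sun (2023) use the Hunt–Stein theorem to express the exact minimax risk through that of a bounded normal mean. Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018) bound the expected length of confidence intervals (CIs) through testing and moduli of continuity. These routes can give sharper constants but need more machinery. We borrow three elementary devices from the same tradition:

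- restriction to a one-dimensional subfamily (Donoho, 1994);
- change of measure by Cauchy–Schwarz (Brown and Low, 1996; Duchi and Ruan, 2018);
- writing expected length as an integral of inclusion probabilities (Pratt, 1961).

Estimators that stay within a fixed distance of an unbiased one go back to Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1984). Two recent works are closest to our upper bound. Lin, Bickel and Ding (2026) write the soft-thresholding estimator in the clipped form used below. Cai and Pu (2024) project a biased estimator onto a confidence band and bound the error when the band contains the target. Our argument is a variant of theirs in which the interval need not contain the target, and this is why it needs no condition on the sample sizes.

The devices above are not new. Our contribution is two observations that make them suffice.

1. For the lower bounds, one explicit direction produces both terms of the rate at once. The resulting inequality (Lemma B.1) gives the estimation bound when applied to an absolute error and the CI bound when applied to an indicator. No regimes of the bias have to be distinguished.
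2. For the upper bound, anchored thresholding projects the pooled estimator onto an interval. On a single $\chi^2_2$ event, this interval meets a second one, centered at the truth, that contains the pooled estimator. The projection then lies in both. The estimate of the bias is never analyzed.

The three parts are proved at full strength in Appendices B.2, B.3 and B.5. We also derive the accompanying oracle bounds, one of which needs an integrability condition missing from CZY (Remark 3.1). Our theorems carry the numbers of their counterparts in the September 2021 arXiv version of CZY, to which all comparisons refer.

**Notations.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $[x\pm h]$ for $[x-h,x+h]$, and $\mathsf{soft}(x;h)=\operatorname{sgn}(x)\,\{(|x|-h)\vee0\}$. The standard normal distribution function is $\Phi$. Limits are taken as $n_c\wedge n_o\to\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors, and $a\ll b$ means $a/b\to0$.

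## 2 Set-up

### 2.1 Estimands and Baseline Estimators

There are two independent samples of triples $(\mathbf X_i,A_i,Y_i)$, consisting of covariates, a treatment in $\{0,1\}$ and an outcome. The RCT has index set $\mathcal C$ and size $n_c$. The observational study has index set $\mathcal O$ and size $n_o$. The first identifies the causal effect $\beta^\star$, and the second identifies $\beta_o=\beta^\star-\Delta$. For a bound $\overline\Delta\ge0$ on the bias, the parameter $\theta=(\beta^\star,\beta_o)$ ranges over
$$\mathcal P_{\overline\Delta}=\{\theta:|\beta^\star-\beta_o|\le\overline\Delta\}.$$

Given $\sigma_c,\sigma_o>0$, put
$$s=\frac{\sigma_c}{\sqrt{n_c}},\qquad t=\frac{\sigma_o}{\sqrt{n_o}},\qquad \omega=\frac{s^2}{s^2+t^2},\qquad \tau=(s^{-2}+t^{-2})^{-1/2}=s\sqrt{1-\omega}=t\sqrt\omega. \tag{2.1}$$
All rates will be expressed through
$$r=\tau+(s\wedge\overline\Delta).$$
This is CZY's rate for the length of CIs. Their rate for the mean squared error is equivalent to $r^2$:
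$$\frac{r^2}{2}\ \le\ \tau^2+(s\wedge\overline\Delta)^2=\frac{\sigma_c^2\sigma_o^2}{n_c\sigma_o^2+n_o\sigma_c^2}+\frac{\sigma_c^2}{n_c}\wedge\overline\Delta^2\ \le\ r^2. \tag{2.2}$$

The procedures below combine two given estimators $\hat\beta_c$ and $\hat\beta_o$. Their standardized errors are $G_c=(\hat\beta_c-\beta^\star)/s$ and $G_o=(\hat\beta_o-\beta_o)/t$.

**Assumption A (Joint Asymptotic Normality).** $(G_c,G_o)$ converges in distribution to $N(0,I_2)$.

**Remark 2.1.** CZY assume that each estimator is asymptotically linear in its own sample, with a centered influence function of variance $\sigma_c^2$ or $\sigma_o^2$ and finite third moment. This implies Assumption A by independence and the central limit theorem. If the laws vary with the sample sizes and the standardized third moments stay bounded, Lyapunov's theorem gives the same conclusion.

The *pooled estimator* is $\hat\beta_\omega=(1-\omega)\hat\beta_c+\omega\hat\beta_o$. By (2.1) and Cauchy–Schwarz,
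$$\hat\beta_\omega-\beta^\star=\tau G-\omega\Delta,\qquad G:=\sqrt{1-\omega}\,G_c+\sqrt\omega\,G_o,\qquad G^2\le G_c^2+G_o^2. \tag{2.3}$$

### 2.2 The Benchmark Model

Optimality is assessed in CZY's Gaussian model, which we state through the law of the observed data (see Appendix A.1).

**Model 1.** The triples are independent, the law of $(\mathbf X_i,A_i)$ does not depend on $\theta$, and
$$Y_i\mid \mathbf X_i,A_i\ \sim\ \begin{cases}N\big((A_i-\tfrac12)\beta^\star+\boldsymbol\gamma_c^\top\mathbf X_i,\ \sigma_c^2\big),& i\in\mathcal C,\\[2pt] N\big((A_i-\tfrac12)\beta_o+\boldsymbol\gamma_o^\top\mathbf X_i,\ \sigma_o^2\big),& i\in\mathcal O.\end{cases}$$

As in CZY, everything except $\theta$ is held fixed. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation under this model.

## 3 Estimation

### 3.1 The Rate with a Known Bound on the Bias

CZY's oracle estimator $\hat\beta_{\mathsf{orac}}$ equals $\hat\beta_c$ if $\overline\Delta\ge s$ and $\hat\beta_\omega$ otherwise.

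**Theorem 3.1 (Risk of the Oracle Estimator).** *Let Assumption A hold, let $G_c^2$ and $G_o^2$ be uniformly integrable, and let $|\Delta|\le\overline\Delta$. The mean squared errors of $\hat\beta_c$ and $\hat\beta_\omega$ are $(1+o(1))s^2$ and $(1+o(1))(\tau^2+\omega^2\Delta^2)$. Hence*
$$\mathbb E(\hat\beta_{\mathsf{orac}}-\beta^\star)^2\le(1+o(1))\{\tau^2+(s\wedge\overline\Delta)^2\}.$$

*Proof.* See Appendix B.1. ∎

**Remark 3.1.** CZY state this result without uniform integrability, but asymptotic linearity alone does not control moments. Appendix A.2 gives a counterexample. None of the other theorems needs the condition.

No estimator improves on this rate.

**Theorem 3.2 (Minimax Risk).** *Under Model 1, for all sample sizes and all $\overline\Delta\ge0$,*
$$\frac{r^2}{8}\ \le\ \inf_{\hat\beta}\sup_{\theta\in\mathcal P_{\overline\Delta}}\mathbb E_\theta(\hat\beta-\beta^\star)^2\ \le\ 4r^2,$$
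*where $\hat\beta$ ranges over all measurable functions of the two samples.*

*Proof.* See Appendix B.2. ∎

The lower bound comes from moving $\theta$ in the direction
$$v=(r,\tau)=(\tau,\tau)+(s\wedge\overline\Delta,\,0). \tag{3.1}$$
The first summand leaves the bias unchanged and is too small for the two samples together to detect reliably. The second changes the bias by at most $\overline\Delta$ and is too small for the RCT to detect reliably. Their sum moves $\beta^\star$ by the full amount $r$.

### 3.2 Adaptation via Projection

Let $\hat\sigma_c,\hat\sigma_o>0$ estimate $\sigma_c,\sigma_o$, and define $\hat s,\hat t,\hat\omega,\hat\tau$ by substituting them in (2.1). For $\lambda>0$, the anchored thresholding estimator is
$$\hat\beta_\lambda=(1-\hat\omega)\hat\beta_c+\hat\omega\Big\{\hat\beta_o+\mathsf{soft}\Big(\hat\beta_c-\hat\beta_o;\ \lambda\sqrt{\hat s^2+\hat t^2}\Big)\Big\}. \tag{3.2}$$
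It does not use $\overline\Delta$. (CZY's display for $\hat\omega$ omits the hat on $\sigma_o$. We follow their proof, which has it.)

**Theorem 3.3 (Error of Anchored Thresholding).** *Let Assumption A hold, let $\hat\sigma_c/\sigma_c$ and $\hat\sigma_o/\sigma_o$ tend to $1$ in probability, and let $|\Delta|\le\overline\Delta$. For every $\lambda>0$, with probability at least $1-e^{-\lambda^2/2}-o(1)$,*
$$|\hat\beta_\lambda-\beta^\star|\ \le\ (4\lambda s)\wedge(2\lambda\tau+|\Delta|)\ \le\ 4(\lambda\vee1)\,r.$$
*The $o(1)$ term does not depend on $\lambda$.*

*Proof.* See Appendix B.3. ∎

For $\lambda\gtrsim1$, squaring and using (2.2) gives CZY's bound, with their unspecified constant in the exponent equal to $1/2$. Their condition $s\gtrsim t$ is not needed. The choice $\lambda\asymp\sqrt{\log(n_c\wedge n_o)}$ attains the oracle rate up to a logarithmic factor, with probability tending to one.

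## 4 Statistical Inference

### 4.1 The Length with a Known Bound on the Bias

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. Let $\mathcal I_\alpha(\mathcal P_{\overline\Delta})$ be the set of intervals $\mathsf{CI}$, with measurable endpoints, such that $\mathbb P_\theta(\beta^\star\in\mathsf{CI})\ge1-\alpha$ for every $\theta\in\mathcal P_{\overline\Delta}$. For $0\le\underline\Delta\le\overline\Delta$, define
$$\mathsf{Len}^\star_\alpha(\mathcal P_{\underline\Delta},\mathcal P_{\overline\Delta})=\inf_{\mathsf{CI}\in\mathcal I_\alpha(\mathcal P_{\overline\Delta})}\ \sup_{\theta\in\mathcal P_{\underline\Delta}}\mathbb E_\theta\,\mathsf{Len}(\mathsf{CI}),$$
where $\mathsf{Len}$ denotes length. The case $\underline\Delta=\overline\Delta$ is the minimax length $\mathsf{Len}^\star_\alpha(\mathcal P_{\overline\Delta})$.

**Theorem 4.1 (Minimax Length).** *Under Model 1,*
$$e^{-1}(1-\alpha)^2\,r\ \le\ \mathsf{Len}^\star_\alpha(\mathcal P_{\overline\Delta})\ \le\ 4(z\vee1)\,r.$$

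*Proof.* The lower bound follows from Theorem 4.3. For the upper bound, see Appendix B.4. ∎

With general baseline estimators, the rate is attained by CZY's oracle interval. It equals $[\hat\beta_c\pm zs]$ if $\overline\Delta\ge s$ and $[\hat\beta_\omega\pm(z\tau+\overline\Delta)]$ otherwise.

**Theorem 4.2 (Coverage of the Oracle Interval).** *If Assumption A holds and $|\Delta|\le\overline\Delta$, the oracle interval contains $\beta^\star$ with probability at least $1-\alpha-o(1)$ and has length at most $2(z\vee1)r$.*

*Proof.* See Appendix B.4. ∎

### 4.2 Can an Interval Exploit a Small Bias?

An adaptive interval would be valid over $\mathcal P_{\overline\Delta}$ and yet much shorter than $r$ when the true bias is small. This cannot happen at any parameter value.

**Theorem 4.3 (Impossibility of Adaptation).** *Under Model 1, for every $\alpha\in(0,1)$, every $\mathsf{CI}\in\mathcal I_\alpha(\mathcal P_{\overline\Delta})$ and every $\theta\in\mathcal P_{\overline\Delta}$,*
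$$\mathbb E_\theta\,\mathsf{Len}(\mathsf{CI})\ \ge\ e^{-1}(1-\alpha)^2\,r.$$
*In particular, the same bound holds for $\mathsf{Len}^\star_\alpha(\mathcal P_{\underline\Delta},\mathcal P_{\overline\Delta})$ whenever $0\le\underline\Delta\le\overline\Delta$.*

*Proof.* See Appendix B.5. ∎

CZY require $\alpha\le\Phi(-1/4)-\varepsilon$. On that range the constant above exceeds $1/8$, whatever the value of $\varepsilon$. To see the cost of not knowing the bias, fix $\alpha$ and let $\tau\lesssim\underline\Delta\ll\overline\Delta\lesssim s$. The minimax length over $\mathcal P_{\underline\Delta}$ is then of order $\underline\Delta$, but validity over $\mathcal P_{\overline\Delta}$ forces an expected length of order at least $\overline\Delta$.

## 5 Discussion

The two halves of the argument explain the contrast that CZY discovered. For estimation, it is enough that $\hat\beta_\lambda$ lies in an interval of radius $\lambda\hat\tau+|\Delta|$ around the truth, and nobody needs to know this radius. For inference, the radius must be reported. A valid interval must then include each point of a segment of length $r$ with probability bounded away from zero.

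One could also shorten CZY's lower bounds by replacing the likelihood ratio tests with Pinsker's inequality. That route still needs a reduction from estimation to testing and a separate inequality between length and total variation. The two-point form of the latter, which CZY use, is vacuous for $\alpha\ge1/2$. Lemma B.1 replaces all of these steps. We have not tried to optimize its constant.

## References

T. B. Armstrong, P. Kline and L. Sun. Adapting to misspecification. arXiv:2305.14265, 2023.

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86:655–683, 2018.

P. J. Bickel. Parametric robustness: small biases can be worthwhile. *Annals of Statistics*, 12:864–879, 1984.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45:615–646, 2017.

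T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 32:1805–1840, 2004.

T. T. Cai and H. Pu. Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.

S. Chen, B. Zhang and T. Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522, 2021.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

J. C. Duchi and F. Ruan. A constrained risk inequality for general losses. arXiv:1804.08116, 2018.

B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *Journal of the American Statistical Association*, 66:807–815, 1971.

J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23:396–407, 1952.

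Z. Lin, P. J. Bickel and P. Ding. Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310, 2026.

M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25:2547–2554, 1997.

J. W. Pratt. Length of confidence intervals. *Journal of the American Statistical Association*, 56:549–567, 1961.

## Appendix A Additional Details

### A.1 Observed Data in the Benchmark Model

CZY generate the RCT outcomes as in Model 1. Their observational outcome is $(A_i-\frac12)\beta^\star+\boldsymbol\gamma_o^\top\mathbf X_i+U_i$ plus independent $N(0,\sigma_o^2/2)$ noise. Given $(\mathbf X_i,A_i)$, the confounder $U_i$ is $N(-(A_i-\frac12)\Delta,\sigma_o^2/2)$. Adding the two normal terms gives Model 1.

In this model, define
$$S_c=\frac4{n_c}\sum_{i\in\mathcal C}(A_i-\tfrac12)(Y_i-\boldsymbol\gamma_c^\top\mathbf X_i),$$
and define $S_o$ in the same way from the observational sample. Since $(A_i-\frac12)^2=\frac14$, these statistics are independent, with
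$$S_c\sim N(\beta^\star,4s^2),\qquad S_o\sim N(\beta_o,4t^2),$$
conditionally on the covariates and treatments and hence also unconditionally. For the choice $(\hat\beta_c,\hat\beta_o)=(S_c,S_o)$, both $G_c$ and $G$ are therefore exactly $N(0,4)$.

### A.2 The Integrability Condition in Theorem 3.1

Take Model 1 with a continuous covariate, and let $E$ be an event of probability $1/n_c$ determined by the RCT covariates. The estimator $S_c+n_c\mathbf 1_E$ equals $S_c$ with probability tending to one, so it is asymptotically linear with a Gaussian influence function. Its mean squared error is $4s^2+n_c$, which diverges.

## Appendix B Technical Proofs

### B.1 Proof of Theorem 3.1

Every subsequence has a further subsequence along which $\omega\in[0,1]$ converges. Assumption A therefore implies that $G$ converges in distribution to $N(0,1)$. By (2.3), $G^2$ is uniformly integrable, so $\mathbb EG\to0$ and $\mathbb EG^2\to1$. As $2\tau\omega|\Delta|\le\tau^2+\omega^2\Delta^2$,
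$$\mathbb E(\tau G-\omega\Delta)^2=(1+o(1))(\tau^2+\omega^2\Delta^2).$$
Likewise $\mathbb E(sG_c)^2=(1+o(1))s^2$. The bound for $\hat\beta_{\mathsf{orac}}$ follows from its definition. ∎

### B.2 Proof of Theorem 3.2

Both lower bounds in this paper rest on the following inequality. Recall that $v=(r,\tau)$.

**Lemma B.1.** *Under Model 1, for every $\theta\in\mathbb R^2$, every $u\in[-1,1]$ and every statistic $W\ge0$,*
$$(\mathbb E_{\theta+uv}W)^2\le e\,\mathbb E_\theta W^2.$$

*Proof.* Passing from $\theta$ to $\theta+uv$ leaves the law of the covariates and treatments unchanged. It moves the conditional mean of $Y_i$ by $d_i$ standard deviations, where $d_i=(A_i-\frac12)ur/\sigma_c$ on $\mathcal C$ and $d_i=(A_i-\frac12)u\tau/\sigma_o$ on $\mathcal O$. Since $r\le\tau+s$, $\ \tau^2/s^2+\tau^2/t^2=1$ and $\tau\le s$,
$$\sum_i d_i^2=\frac{u^2}4\Big(\frac{r^2}{s^2}+\frac{\tau^2}{t^2}\Big)\le\frac14\Big(2+\frac{2\tau}s\Big)\le1.$$
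The likelihood ratio is $L=\prod_i\exp(d_i\epsilon_i-d_i^2/2)$, where the standardized residuals $\epsilon_i$ are conditionally independent $N(0,1)$ under $\mathbb P_\theta$. Hence $\mathbb E_\theta L^2=\exp(\sum_id_i^2)\le e$. Now apply Cauchy–Schwarz to $\mathbb E_{\theta+uv}W=\mathbb E_\theta(LW)$. ∎

Let $R$ be the maximal risk of $\hat\beta$ over $\mathcal P_{\overline\Delta}$. By (3.1), this set contains $0$ and $v$, where $\beta^\star$ equals $0$ and $r$ respectively. The lemma with $\theta=0$, $u=1$ and $W=|\hat\beta|$ gives
$$r\le\mathbb E_v|\hat\beta-r|+\mathbb E_v|\hat\beta|\le\sqrt R+\sqrt{eR}.$$
The lower bound follows because $(1+\sqrt e)^2<8$.

For the upper bound, build the oracle estimator from $(S_c,S_o)$ of Appendix A.1. Its risk is $4s^2$ if $\overline\Delta\ge s$ and $4\tau^2+\omega^2\Delta^2$ otherwise. In each case this is at most $4r^2$. ∎

### B.3 Proof of Theorem 3.3

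Put $h=\lambda\hat s\sqrt{\hat\omega}$. We have $\hat\omega(\hat\beta_c-\hat\beta_o)=\hat\beta_c-\hat\beta_{\hat\omega}$ and $\hat\omega\lambda\sqrt{\hat s^2+\hat t^2}=h$, so (3.2) reads
$$\hat\beta_\lambda=\hat\beta_{\hat\omega}+\mathsf{soft}(\hat\beta_c-\hat\beta_{\hat\omega};\,h).$$
Thus $\hat\beta_\lambda$ is the point of $I=[\hat\beta_c\pm h]$ nearest to $\hat\beta_{\hat\omega}$.

Suppose that
$$Q:=\frac{(\hat\beta_c-\beta^\star)^2}{\hat s^2}+\frac{(\hat\beta_o-\beta_o)^2}{\hat t^2}\le\lambda^2,$$
and let $J=[\beta^\star\pm(\lambda\hat\tau+|\Delta|)]$. The relations (2.3) are algebraic, so they hold with $\hat s,\hat t$ in place of $s,t$ and show that $\hat\beta_{\hat\omega}\in J$. Moreover, $J$ meets $I$, because
$$|\hat\beta_c-\beta^\star|\le\lambda\hat s\le\lambda\hat s\big(\sqrt{\hat\omega}+\sqrt{1-\hat\omega}\big)=h+\lambda\hat\tau.$$
The nearest point $\hat\beta_\lambda$ lies between $\hat\beta_{\hat\omega}$ and any point of $I\cap J$, so it belongs to $J$. It also belongs to $I\subseteq[\beta^\star\pm2\lambda\hat s]$. Therefore
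$$|\hat\beta_\lambda-\beta^\star|\le(2\lambda\hat s)\wedge(\lambda\hat\tau+|\Delta|).$$

By Assumption A and Slutsky's theorem, $Q$ converges in distribution to $\chi^2_2$. The limiting distribution function is continuous, so $\mathbb P(Q\le\lambda^2)=1-e^{-\lambda^2/2}+o(1)$ uniformly in $\lambda$. With probability $1-o(1)$ we also have $\hat s\le2s$ and $\hat t\le2t$, and hence $\hat\tau\le2\tau$. This proves the first inequality of the theorem. The second follows from $s\wedge(\tau+\overline\Delta)\le r$. ∎

### B.4 Proof of Theorem 4.2

If $\overline\Delta\ge s$, the oracle interval contains $\beta^\star$ whenever $|G_c|\le z$. Otherwise, by (2.3), it does so whenever $|G|\le z$. Both variables are asymptotically $N(0,1)$ under Assumption A, as shown at the start of Appendix B.1. The lengths in the two cases are $2zs$ and $2(z\tau+\overline\Delta)$, each at most $2(z\vee1)r$.

For the upper bound in Theorem 4.1, use $(S_c,S_o)$ and replace $z$ by $2z$. By Appendix A.1, the coverage is then at least $1-\alpha$ for all sample sizes, and the length is at most $4(z\vee1)r$. ∎

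### B.5 Proof of Theorem 4.3

Fix $\theta=(\beta^\star,\beta_o)\in\mathcal P_{\overline\Delta}$. Let $\mathcal U=[0,1]$ if $\Delta\le0$, and $\mathcal U=[-1,0]$ otherwise. For $u\in\mathcal U$, the point $\theta+uv$ has causal effect $\beta^\star+ur$ and bias $\Delta+u(s\wedge\overline\Delta)\in[-\overline\Delta,\overline\Delta]$. Coverage at this point and Lemma B.1, applied to an indicator, give
$$(1-\alpha)^2\le\mathbb P_{\theta+uv}(\beta^\star+ur\in\mathsf{CI})^2\le e\,\mathbb P_\theta(\beta^\star+ur\in\mathsf{CI}).$$
The points $\beta^\star+ur$ with $u\in\mathcal U$ fill a segment of length $r$. By Tonelli's theorem,
$$\mathbb E_\theta\,\mathsf{Len}(\mathsf{CI})=\int_{\mathbb R}\mathbb P_\theta(x\in\mathsf{CI})\,dx\ \ge\ e^{-1}(1-\alpha)^2\,r.\qquad∎$$
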